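# Two-mode decentralized control with blocks of free order: an exact solvability criterion and PSPACE-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study decentralized controllers whose blocks have to serve in several operating modes, like a flight controller used with and without its autopilot. The orders of the blocks are free. The specifications are internal stability and strict $H_\infty$-bounds on frequency bands which do not cover the whole axis. For layered architectures, which include all architectures with two modes and nested loops at two flight points, we prove that a controller exists if and only if there is no unstable fixed pole and a finite-dimensional path problem has a solution. This is decidable in polynomial space, and in polynomial time if the number of controller inputs and outputs is bounded. The general bound is optimal: it is PSPACE-complete to decide whether two plants have a common diagonal stabilizing controller of arbitrary order.

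**Keywords** Decentralized control · Simultaneous stabilization · Multi-band $H_\infty$-control · Parity interlacing · Computational complexity

## 1 Introduction

A flight control system consists of separate blocks, not all of which are active at all times. In the longitudinal architecture of Gabarrou, Alazard and Noll [1], the flight controller works alone in manual mode and together with the autopilot in automatic mode. Each mode has specifications on its own frequency band. In [1] the blocks are given a simple structure and tuned simultaneously by a local optimization method, see also [2].

When such a method fails, one does not know whether to blame the initial guess, the orders of the blocks, or the architecture. We therefore ask whether blocks of *any* order meet the specifications in all modes. This problem is non-convex and infinite-dimensional, and it is not evident that it is decidable, even if only stability is required.

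Two special cases are classical. One plant has a decentralized stabilizer if and only if its fixed poles are stable [3]. Two plants have a common centralized stabilizer if and only if a parity interlacing condition holds on the positive real axis [4–6]. With three plants, conditions on the real axis are insufficient [7], and no finite test using arithmetic operations and comparisons exists [8].

The closest work combining decentralization with several modes is by Ünyelioğlu, Özgüler and Özgüner [9]. They consider stable decentralized controllers, which is the two-plant problem with second plant zero. Their parity condition is necessary, and it is sufficient under a connectivity hypothesis. Related two-channel problems are solved in [10]. We know of no earlier criterion for two arbitrary plants. The hardness results [11–13] for static feedback concern finitely many gains and do not apply when the order is free.

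The present work solves the problem for two modes, with arbitrary plants, any number of multivariable blocks, and strict specifications on bands which leave a gap. More generally, we treat a class of architectures which we call layered. Theorem 1 shows that, in the absence of unstable fixed poles, it suffices to choose gains point by point, continuously along the real axis and the bands. Theorem 2 turns this into a decision procedure. Theorem 3 shows that decentralized stabilization of two plants is PSPACE-complete. Unless NP = PSPACE, there is consequently no analogue of the parity test which can be checked in polynomial time, even with the help of a certificate.

Theorem 1 is an approximation result in the spirit of the Oka principle [14]. Its proof uses the interpolation of logarithms familiar from strong stabilization [5], and a quotient of exponentials used by Buzzard and Lu [15]. The decision procedure follows the critical value approach to motion planning [16].

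The paper is organized in the following way. Sections 2 and 3 introduce the design program and its pointwise version. Section 4 proves their equivalence. Section 5 determines the complexity, and Sect. 6 returns to flight control.

## 2 Multi-mode architectures

### 2.1 Open-loop model

The controller consists of proper real rational blocks $K_1,\dots,K_N$, where $K_i$ has size $m_i\times p_i$. There are finitely many *modes* $\nu$. Each has a non-empty set $M_\nu$ of active blocks and a real plant

$$
\begin{bmatrix}\dot x\\ e\\ y\end{bmatrix}=
\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}
\begin{bmatrix}x\\ d\\ u\end{bmatrix},
\qquad u=\operatorname{diag}(K_i:i\in M_\nu)\,y. \tag{1}
$$

All matrices depend on $\nu$. We write $G_\nu$ for the open-loop transfer $u\to y$ and $T_\nu(K)$ for the closed-loop transfer $d\to e$. Every block is active in some mode. We call $K$ *stabilizing* if, with minimal realizations of the blocks, (1) is well-posed and internally stable in every mode.

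*Remark 1* Cascades are included. A reference signal sent from one block to another is a feedthrough in $D_{22}$.

### 2.2 Controller specifications

There are finitely many specifications $j$, possibly none. Each consists of a level $\gamma_j>0$, a closed interval $\Omega_j\subset[0,\infty]$ of positive length, and a channel $T^j=L_jT_{\nu(j)}R_j$. The weights $L_j,R_j$ are real rational matrices without poles on the band. The design program is

$$
\text{find a stabilizing }K\text{ such that }\ 
\max_{\omega\in\Omega_j}\bar\sigma\big(T^j(K,\mathrm i\omega)\big)<\gamma_j\ \text{ for all }j. \tag{2}
$$

We say that the bands *leave a gap* if $\Omega:=\bigcup_j\Omega_j\ne[0,\infty]$.

## 3 Frequency decoupling

### 3.1 Frames

We substitute $z=(1-s)/(1+s)$. The closed right half-plane with $\infty$ becomes the closed unit disk $\mathbb D$, and real polynomials in $z$ are stable proper transfer functions.

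A *frame* for block $i$ is a matrix $W_i=\begin{bmatrix}U_i\\V_i\end{bmatrix}$ with $U_i\in\mathbb C^{p_i\times p_i}$ and $V_i\in\mathbb C^{m_i\times p_i}$. It represents the gain $V_iU_i^{-1}$, and singular $U_i$ accounts for infinite gains. Let $W=(W_1,\dots,W_N)$. In mode $\nu$, form the block diagonal matrices $U,V$ from the active frames and put

$$
\Xi_\nu(z,W)=\begin{bmatrix}(1-z)I-(1+z)A&-(1+z)B_2V\\-C_2&U-D_{22}V\end{bmatrix},
$$

$$
\chi_\nu(z,W)=\det\Xi_\nu=\det\big((1-z)I-(1+z)A\big)\det\big(U-G_\nu(z)V\big), \tag{3}
$$

$$
T_\nu(z,W)=D_{11}+\begin{bmatrix}C_1&D_{12}V\end{bmatrix}\Xi_\nu^{-1}\begin{bmatrix}(1+z)B_1\\D_{21}\end{bmatrix}.
$$

If $\chi_\nu\neq0$, the active frames have full column rank. Multiplying them on the right by invertible matrices preserves $\chi_\nu\ne0$ and does not change $T_\nu$.

Every block has a coprime factorization $K_i=V_iU_i^{-1}$ with a real polynomial frame $W_i(z)$ and $\det U_i(-1)\ne0$. By the coprime factor test [5], $K$ is stabilizing if and only if

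$$
\chi_\nu(z,W(z))\ne0\quad\text{for all }z\in\mathbb D\text{ and all }\nu. \tag{4}
$$

The closed-loop transfers are then $T_\nu(z,W(z))$.

A point $z_0\in\mathbb D$ with $\chi_\nu(z_0,\cdot)\equiv0$ for some $\nu$ is an *unstable fixed pole*. These are the unstable fixed modes of [3].

### 3.2 Schedules

Consider the image of the positive real axis and the bands,

$$
E=[-1,1]\cup\Big\{\frac{1-\mathrm i\omega}{1+\mathrm i\omega}:|\omega|\in\Omega\Big\}.
$$

A *schedule* is a continuous map $z\mapsto W(z)$ on $E$ such that $W(\bar z)=\overline{W(z)}$ and $\chi_\nu(z,W(z))\ne0$ for all $z\in E$ and all $\nu$. It is *feasible* if $\bar\sigma(T^j(z,W(z)))<\gamma_j$ on the image of $\Omega_j$ for every $j$.

No analyticity is required, so the gains at different points are linked only by continuity and symmetry. Without specifications, a schedule is a path of real frames over $[-1,1]$ which avoids the zeros of the $\chi_\nu$.

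### 3.3 Layered architectures

A *loop* is an irreducible factor in $\mathbb R[z,W]$ of one of the $\chi_\nu$ which depends on $W$. Proportional factors are identified. Since $\chi_\nu$ is linear in each column of each active frame, a loop is linear in every column on which it depends.

Number all columns of all frames as $w_1,\dots,w_n$. A loop *ends* at the last column on which it depends. The architecture is *layered* if, for some numbering, at most two loops end at each column.

**Lemma 1** *The following architectures are layered.*

(a) *Every block is active in at most two modes.*

(b) *There are sets of blocks $M^1\subset\dots\subset M^L$ and two transfer matrices $G^1,G^2$. In every mode the active set is some $M^l$, and $G_\nu$ is the corresponding principal block submatrix of $G^1$ or $G^2$.*

(c) *There are three modes with arbitrary active sets, and the $G_\nu$ are the corresponding principal block submatrices of one transfer matrix.*

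*Proof* A column occurs in at most one irreducible factor of each $\chi_\nu$. This gives (a).

For a transfer matrix $G$ and a set $M$ of blocks, let $\Delta_M=\det(U-G_{MM}V)\in\mathbb R(z)[W]$. Suppose a loop divides $\Delta_M$ and involves only blocks in $M'\subset M$. Setting $U_i=I$, $V_i=0$ for $i\notin M'$ shows that it divides $\Delta_{M'}$. By Gauss's lemma, distinct loops remain irreducible and non-associated in $\mathbb R(z)[W]$. Hence at most one loop dividing $\Delta_{M'}$ contains a given column.

In case (b), number the columns level by level. A loop ending at a column of $M^l\setminus M^{l-1}$, with $M^0=\emptyset$, divides $\Delta_{M^l}$ for $G^1$ or for $G^2$. At most two such loops contain that column.

In case (c), put first the columns of the set $M$ of blocks active in all three modes. A loop ending at such a column divides $\Delta_M$, so there is at most one. The other columns are active in at most two modes. □

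Case (b) describes nested loops at two flight points. Taking $G^2=0$ gives nested loops at one flight point with stable blocks.

## 4 Solvability analysis

In this section we prove that schedules can be realized by controllers.

**Theorem 1** *Suppose the architecture is layered and the bands leave a gap. Then (2) has a solution if and only if there is no unstable fixed pole and there exists a feasible schedule. Moreover, if there is no unstable fixed pole, every schedule is a uniform limit on $E$ of polynomial frames of stabilizing controllers.*

The proof needs two lemmas. Because of the gap, $E$ is a finite disjoint union of trees and has connected complement and empty interior. By Mergelyan's theorem [17, Ch. 20], every continuous function on $E$ is a uniform limit of polynomials. If the function commutes with conjugation, averaging makes these polynomials real.

**Lemma 2** *Suppose the bands leave a gap. Let $g$ and $h\not\equiv0$ be real polynomials without common zero in $\mathbb D$, and let $g$ have no zero on $E$. For every $\varepsilon>0$ there is a real polynomial $t$ such that $|t|<\varepsilon$ on $E$ and $g+ht$ has no zero in $\mathbb D$.*

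*Proof* Changing signs, we may assume $g>0$ on $[-1,1]$. Then $g$ has a continuous logarithm $\lambda$ on $E$ which commutes with conjugation.

Near each zero of $h$ in $\mathbb D$, choose a holomorphic branch of $\log g$. Take the branch which agrees with $\lambda$ if the zero lies in $E$, and take conjugate branches at conjugate zeros. This is possible because all real points of $\mathbb D$ belong to $E$. Hermite interpolation gives a real polynomial $\lambda_0$ which matches these branches to the multiplicities of the zeros. Therefore $\mu_0=(\lambda-\lambda_0)/h$ extends continuously to $E$.

For a real polynomial $\mu$, put

$$
t=\frac{\exp(\lambda_0+h\mu)-g}{h}.
$$

This function is holomorphic near $\mathbb D$ and has real Taylor coefficients, and $g+ht$ has no zeros. On $E$,

$$
t=g\,\frac{\exp(h(\mu-\mu_0))-1}{h},\qquad\text{so}\qquad
|t|\le|g|\,|\mu-\mu_0|\exp\big(|h|\,|\mu-\mu_0|\big).
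$$

Choose $\mu$ close to $\mu_0$ on $E$, and replace $t$ by a Taylor polynomial of sufficiently high degree. □

**Lemma 3** *Let $a(z,v)$, with $z\in\mathbb C$ and $v\in\mathbb C^m$, be a non-zero row of real polynomials without common non-constant factor. Let $v(z)$ be a polynomial vector. For all $c\in\mathbb R^m$ outside a proper algebraic subset, $a(z,v(z)+c)\ne0$ for every $z\in\mathbb C$.*

*Proof* The entries have no common factor over $\mathbb C$ either. Their common zero set $Z\subset\mathbb C^{1+m}$ thus has dimension at most $m-1$, and is empty if $m=0$. The exceptional $c$ lie in the image of $Z$ under $(z,v)\mapsto v-v(z)$. This image lies in a proper algebraic subset of $\mathbb C^m$, which cannot contain $\mathbb R^m$. □

*Proof of Theorem 1* i) If $K$ solves (2), then (4) excludes unstable fixed poles, and the restriction of its frames to $E$ is a feasible schedule.

ii) Conversely, fix a schedule and number the columns as in Sect. 3.3. We prove the following claim by induction on $k$, the case $k=0$ being void.

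> For every $\varepsilon>0$ there are real polynomial columns $w_1(z),\dots,w_k(z)$, within $\varepsilon$ of the schedule on $E$, along which no loop ending at one of $w_1,\dots,w_k$ has a zero in $\mathbb D$.

No loop vanishes along the schedule. We may therefore take $\varepsilon$ so small that no loop vanishes on $E$ along any columns within $\varepsilon$ of it. Let $v(z)$ collect the first $k-1$ columns, constructed with accuracy $\varepsilon/2$. If no loop ends at $w_k$, Mergelyan's theorem completes the step.

iii) Otherwise write the loops ending at $w_k$ as

$$
\phi_l=a_l(z,v)\,w_k,\qquad l=1,\dots,r,\quad r\le2.
$$

Since $\phi_l$ is irreducible, the entries of $a_l$ have no common factor. The rows $a_l$ are also linearly independent over $\mathbb R(z,v)$. Indeed, a relation $b_1\phi_1=b_2\phi_2$ with non-zero $b_l\in\mathbb R[z,v]$ would imply that $\phi_1$ divides $\phi_2$.

Add a small generic real constant to $v(z)$. This preserves the properties already obtained. By Lemma 3, the matrix $P(z)$ with rows $a_l(z,v(z))$ has no zero row at any $z$. By independence, it has an $r\times r$ minor $h(z)\not\equiv0$. The adjugate of the corresponding submatrix, completed by zero rows, is a real polynomial matrix $Q$ with

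$$
P(z)Q(z)=h(z)I_r.
$$

iv) Choose a real polynomial vector $\widetilde w$ within $\varepsilon/2$ of the $k$th column of the schedule. The entries $g_l$ of $P\widetilde w$ have no zero on $E$. Since no row of $P$ vanishes, adding a small generic real constant to $\widetilde w$ ensures that the $g_l$ are also non-zero at the finitely many zeros of $h$.

Apply Lemma 2 to each pair $g_l,h$ to obtain $t_l$, and put $w_k=\widetilde w+Q\,(t_1,\dots,t_r)^\top$. Then

$$
\phi_l(z,v(z),w_k(z))=g_l(z)+h(z)t_l(z)\ne0\quad\text{on }\mathbb D.
$$

The correction to $\widetilde w$ is as small on $E$ as we please. This proves the claim.

v) Take $k=n$. Each $\chi_\nu$ is a product of loops and a polynomial in $z$ alone. In the absence of unstable fixed poles, the latter has no zero in $\mathbb D$. Hence (4) holds. Adding a small generic multiple of $I$ to each $U_i$ preserves (4) and gives $\det U_i(-1)\ne0$. The blocks $K_i=V_iU_i^{-1}$ are then proper and stabilizing.

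If the schedule is feasible, the strict inequalities on the compact bands persist for small $\varepsilon$. Thus $K$ solves (2). □

*Remark 2* Neither hypothesis can be omitted. For one scalar block in three modes, counterexamples are given in [7]. To see that the gap is needed, take $G=z$, $\Omega=[0,\infty]$, and the sensitivity $S=U/(U-zV)$. Put $(U,V)=(z^2-1,z)$ on $[-1,1]$ and $(U,V)=(0,\bar z)$ on the circle. This is a schedule with $S=0$ on the circle. Yet every stabilizing controller gives $S=1$ at $z=0$, so $\|S\|_\infty\ge1$.

*Remark 3* The theorem bounds neither the order nor the closed-loop peaks in the gap. Growth outside the band is a known feature of analytic approximation on arcs [18].

## 5 Complexity analysis

In this section all data are rational numbers in binary, except that a band may end at $\infty$.

### 5.1 Deciding the design program

**Theorem 2** *For layered architectures whose bands leave a gap, solvability of (2) is decidable in polynomial space. It is decidable in polynomial time if $\sum_i(m_i+p_i)$ is bounded by a constant. If some of the levels are replaced by a common variable $\gamma$, the infimum of the feasible $\gamma$ is an algebraic number or $+\infty$.*

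We first reduce the search for a schedule to connectivity questions. Let $I$ be a compact interval and $\mathcal S$ a compact smooth real algebraic manifold. For polynomials $f_l$, put

$$
X=\{(t,W)\in I\times\mathcal S:f_1>0,\dots,f_q>0\},\qquad F=f_1\cdots f_q. \tag{5}
$$

Let $\Gamma$ be the set of $(t,v)\in I\times(0,\infty)$ for which $v$ is a critical value of $F(t,\cdot)$ on $\mathcal S$. Let $\Theta$ consist of the endpoints of $I$ and all $t$ with $(t,0)\in\overline\Gamma$. A *section* is a continuous map $t\mapsto W(t)$ with graph in $X$.

**Lemma 4** *The set $\Theta$ is finite. If $a<b$ are consecutive in $\Theta$, then points $(a,W)$ and $(b,W')$ of $X$ are joined by a section if and only if they lie in the same connected component of $X\cap([a,b]\times\mathcal S)$.*

*Proof* By Sard's theorem the semialgebraic set $\Gamma$ has finite fibers over $I$. It has dimension at most one, so $\overline\Gamma\setminus\Gamma$ is finite.

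Suppose the two points lie in one component, and join them by a path in it. Since $X$ is relatively open, for small $\delta>0$ the path stays in $X$ when its $t$-coordinate is projected onto $[a+\delta,b-\delta]$. The constants $W$ and $W'$ are sections over the two remaining end intervals.

Let $J=(a+\delta/2,b-\delta/2)$. Choose $\eta>0$ below the values of $F$ on the projected path and below all positive critical values over $\overline J$. This is possible because $\overline J\cap\Theta=\emptyset$.

Over $J$, the set $X\cap\{F\ge\eta\}$ is a manifold with boundary. Its projection to $J$ is proper, and is a submersion on both interior and boundary. By Ehresmann's theorem it is a trivial bundle. In a trivialization, keep the fiber coordinate of the path and replace its $t$-coordinate by an increasing linear function. This gives the section. The converse is clear. □

We use two results on formulas with $q$ polynomials of degree at most $D$ in $m$ variables. Quantifiers in a bounded number of blocks can be eliminated [19], and the connected components of a semialgebraic set can be described by quantifier-free formulas [20]. Both tasks have uniform algorithms using $(qD)^{m^{O(1)}}$ arithmetic operations and sign tests, in parallel time $(m\log(qD))^{O(1)}$. For fixed $m$, both take polynomial time in the bit model [21].

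*Proof of Theorem 2* i) Unstable fixed poles are the common zeros in $\mathbb D$ of the coefficients of some $\chi_\nu$ with respect to $W$. Their presence is an existential sentence in two real variables.

ii) A schedule is determined on $E\cap\{\operatorname{Im}z\ge0\}$. Because of the gap, this set is a disjoint union of arcs, which can be treated separately. Cut an arc at $\pm1$ and at the band edges. Parametrize it by $t$ so that $z(t)$ is rational on each closed piece $I$.

Replacing $W_i$ by $W_i(W_i^*W_i)^{-1/2}$, we may take the frames orthonormal. They then range over a product $\mathcal S$ of Stiefel manifolds, real on $[-1,1]$ and complex on the other pieces.

Feasibility on a piece means positivity of all $|\chi_\nu|^2$, and of the leading principal minors of $\gamma_j^2I-T^j(T^j)^*$ for the bands containing the piece. After clearing positive denominators, this has the form (5). The number of variables and the degrees are polynomial in the input length.

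iii) For each piece compute $\Theta$, which is defined with two quantifier blocks. Let $Y$ be the set of all $(a,b,t,W)$ such that, for some piece, $a<b$ are consecutive in $\Theta$, $a\le t\le b$, and $(t,W)\in X$.

Compute the components of $Y$. Draw an arrow $C\to C'$ if there are points $(a,b,b,W)\in C$ and $(b,c,b,W)\in C'$. By Lemma 4, a feasible schedule on the arc exists if and only if a directed path leads from a component containing a point over the initial value of $t$ to one containing a point over its final value.

iv) Let $\ell$ be the input length. The coefficients of the polynomials are obtained from determinants by interpolation. There follow a bounded number of rounds of the two algorithms quoted above, and a reachability test in a graph with $2^{\ell^{O(1)}}$ vertices. In every round there are $\ell^{O(1)}$ variables, while the degrees, numbers of polynomials and bit lengths are at most $2^{\ell^{O(1)}}$.

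Arithmetic on such integers and the reachability test have Boolean circuits of polynomial depth. The whole computation therefore has uniform circuits of polynomial depth, and needs only polynomial space [22]. If $\sum_i(m_i+p_i)$ is bounded, so is the number of variables, and every step takes polynomial time.

v) Finally, run the procedure with $\gamma$ as a real input. It performs a bounded number of arithmetic operations and sign tests. Hence the feasible $\gamma$ form a semialgebraic set defined over $\mathbb Q$. □

### 5.2 Stabilization of two plants

**Theorem 3** *Given minimal realizations of two strictly proper $N\times N$ plants, it is PSPACE-complete to decide whether some proper diagonal controller, of any order, stabilizes both.*

Membership follows from Lemma 1(a) and Theorem 2. The difficulty in proving hardness is that the gains may pass through infinity, and only two determinants are available to confine them. We make the two zero sets almost coincide, so that they enclose a thin bounded region whose shape we can prescribe.

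We reduce from independent set reconfiguration. Given a graph on $\{1,\dots,n\}$ and an integer $0\le k\le n$, call a set *valid* if it is independent and has at least $k$ elements. It is PSPACE-complete to decide whether two given valid sets are connected by a sequence of valid sets, each obtained from the previous one by adding or removing one vertex [23].

**Lemma 5** *From such an instance one can compute in polynomial time rational $N\times N$ matrices $H_1,H_2$, with $N=4n+1$, and rational points $g^0,g^1$ of*

$$
\Sigma=\{g\in\mathbb R^N:\det(I-H_\nu\operatorname{diag}g)\ne0,\ \nu=1,2\}
$$

*with the following property. The component of $\Sigma$ containing $g^0$ is bounded, and it contains $g^1$ if and only if the two valid sets are connected.*

*Proof* i) *A quartic polynomial.* Identify subsets with vertices $\xi\in\{-1,1\}^n$ through $\theta=(1+\xi)/2$, and let $\xi^0,\xi^1$ be the given sets. Call an edge of the cube valid if both its ends are valid. Put

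$$
q(\xi)=16\Big(k-\sum_i\theta_i+2n\sum_{\{i,l\}}\theta_i\theta_l\Big)-4,
$$

where the second sum runs over the edges of the graph. We have $q\le-4$ on valid vertices and valid edges.

At the midpoint of any other edge of the cube, $q\ge4$. Indeed, if its larger set is not independent, the second sum is at least $1/2$ and the first is at most $n-1/2$. Otherwise its smaller set has at most $k-1$ elements, and the first sum is at most $k-1/2$.

Let $C\ge1$ be an integer, polynomially bounded in $n$, which bounds $|q|$ and the Lipschitz constant of $q$ for the maximum norm on $[-2,2]^n$. Put $\Lambda=C^2(C+2)$ and

$$
f(\xi)=\Lambda\Big(\sum_i(\xi_i^2-1)^2-1\Big)+q(\xi)=\Lambda\sum_i\xi_i^4+f_2(\xi),
$$

where $f_2$ is quadratic. Then $f\le-4$ on valid vertices and valid edges.

Suppose $\xi\in[-2,2]^n$ and $f(\xi)<2$. Then $\sum_i(\xi_i^2-1)^2<1+C^{-2}$. If one coordinate is zero, all others satisfy $\big||\xi_l|-1\big|<1/C$. In that case $\xi$ is within $1/C$ of the midpoint $\xi^*$ of an edge, and

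$$
q(\xi^*)\le q(\xi)+1\le f(\xi)+1<3.
$$

That edge is valid. Thus, along a path in $[-2,2]^n\cap\{f<2\}$, the sign vector changes only across valid edges.

ii) *A change of variables.* Introduce $4n$ variables $x=(x_j,x_j')$, indexed by $j=(i,\pm)$, and put $\rho_j=x_jx_j'$. For $0<\varepsilon\le1/8$, define affine functions $\xi_i,\eta_i$ of $\rho$ by

$$
\rho_{i,\pm}=1+\eta_i\pm\varepsilon\xi_i.
$$

Let $\mathcal B$ be the compact set of positive $x$ with $|\xi_i|\le2$, $|\eta_i|\le\varepsilon^3$ and $1/4\le x_j/x_j'\le4$. It is a box in the coordinates $\xi_i,\eta_i,x_j/x_j'$. On it, $1/2\le\rho_j\le3/2$ and $x_j,x_j'\le3$. Define

$$
\Phi(x)=f_2(\xi)+\varepsilon^{-7}\sum_i\eta_i^2+\frac{64\Lambda}{3\varepsilon^4}\sum_j\Big[\rho_j\frac{x_j+x_j'}2-1-\frac32(\rho_j-1)-\frac38(\rho_j-1)^2\Big].
$$

We use the identity

$$
\rho_j\frac{x_j+x_j'}2=\rho_j^{3/2}+\frac{\rho_j}2\Big(\sqrt{x_j}-\sqrt{x_j'}\Big)^2
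$$

and the expansion

$$
(1+t)^{3/2}=1+\tfrac32t+\tfrac38t^2-\tfrac1{16}t^3+\tfrac3{128}t^4+O(t^5).
$$

Summed over $t=\eta_i\pm\varepsilon\xi_i$, the terms of order three and higher give $\frac3{64}\varepsilon^4\xi_i^4+O(\varepsilon^5)$. On $\mathcal B$ we obtain, with an absolute implied constant,

$$
\Phi=f(\xi)+\Pi+O(n\Lambda\varepsilon),\qquad
\Pi=\varepsilon^{-7}\sum_i\eta_i^2+\frac{32\Lambda}{3\varepsilon^4}\sum_j\rho_j\Big(\sqrt{x_j}-\sqrt{x_j'}\Big)^2.
$$

The penalty $\Pi\ge0$ vanishes on $\mathcal B_0=\{x\in\mathcal B:\eta=0,\ x_j=x_j'\text{ for all }j\}$, which is parametrized by $\xi\in[-2,2]^n$. On the faces $|\xi_i|=2$ of $\mathcal B$ we have $f\ge8\Lambda-C\ge3$. On the other faces, $\Pi\ge1/\varepsilon$ and $f\ge-\Lambda-C$. A sufficiently small $\varepsilon$, of inverse polynomial size in $n$, therefore gives

$$
\Phi\ge f-1\ \text{ on }\mathcal B,\qquad
\Phi\le f+1\ \text{ on }\mathcal B_0,\qquad
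\Phi\ge2\ \text{ on }\partial\mathcal B. \tag{6}
$$

We take $\varepsilon=4\tau(1-\tau^2)/(1+\tau^2)^2$ with $1/\tau$ an integer. Then

$$
1\pm\varepsilon=\Big(\frac{1\pm2\tau-\tau^2}{1+\tau^2}\Big)^2,
$$

so the points $x^0,x^1\in\mathcal B_0$ over $\xi^0,\xi^1$ are rational.

iii) *Two nearby determinants.* Let $X=\operatorname{diag}x$. For $H=\begin{bmatrix}a&c\\b&D\end{bmatrix}$ with scalar $a$, the Schur complement formula gives

$$
\det\big(I-H\operatorname{diag}(y,x)\big)=\det(I-DX)\,\big(1-y\,h(x)\big), \tag{7}
$$

where $h(x)=a+cX(I-DX)^{-1}b$. Define $H_1$ by $a=1$, a block diagonal $D$, and, for every pair $(x_j,x_j')$,

$$
b_j=\begin{bmatrix}1\\0\end{bmatrix},\qquad c_j=\begin{bmatrix}0&1\end{bmatrix},\qquad D_j=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
$$

Then $(DX)^2=0$ and $h_1=1+\sum_j\rho_j$. The row $\ell=cX(I-DX)^{-1}$ has the entries $(\rho_j,x_j')$. The column $v=X(I-DX)^{-1}b$ has the entries $(x_j,\rho_j)$. The derivative of $h$ with respect to $H$ at $H_1$, in a direction $S$, is

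$$
\begin{bmatrix}1&\ell\end{bmatrix}S\begin{bmatrix}1\\v\end{bmatrix}. \tag{8}
$$

Now $\Phi$ is a linear combination of $1$, $\rho_j$, $\rho_j\rho_l$, $\rho_jx_j$ and $x_j'\rho_j$. Each of these is an entry of $(1,\ell)$ times an entry of $(1,v)$. We can thus read off a rational matrix $S$, with polynomially bounded entries, for which (8) equals $\Phi$.

Put $H_2=H_1+\delta S$. On $\mathcal B$ we have $\|X\|\le3$ and, for $H_1$, $\|(I-DX)^{-1}\|\le4$. If $\delta\|S\|\le1/24$, the Neumann series shows that the factor $\det(I-DX)$ belonging to $H_2$ has no zero on $\mathcal B$, and that

$$
h_2=h_1+\delta\Phi+O(n\delta^2\|S\|^2)\quad\text{on }\mathcal B,
$$

again with an absolute constant. Choose a rational $\delta>0$ of inverse polynomial size such that

$$
h_2\ge\tfrac12,\qquad\big|(h_2-h_1)/\delta-\Phi\big|\le1\quad\text{on }\mathcal B. \tag{9}
$$

iv) *The enclosed region.* Let $\mathcal O=\{x\in\mathcal B:h_2(x)<h_1(x)\}$. By (6) and (9), this set misses $\partial\mathcal B$ and is therefore open. On it $f<2$, and it contains the points of $\mathcal B_0$ over valid vertices and valid edges. By part i), $x^0$ and $x^1$ are connected in $\mathcal O$ if and only if the two valid sets are connected.

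Consider the bounded open set

$$
\mathcal L=\{(y,x):x\in\mathcal O,\ 1/h_1(x)<y<1/h_2(x)\}.
$$

By (7), $\mathcal L\subset\Sigma$. A limit point of $\mathcal L$ satisfies $x\in\mathcal B$ and $1/h_1\le y\le1/h_2$. If it belongs to $\Sigma$, both inequalities are strict, so it belongs to $\mathcal L$. Hence $\mathcal L$ is a union of components of $\Sigma$.

Paths in $\mathcal L$ project to $\mathcal O$, and paths in $\mathcal O$ lift to $\mathcal L$ by taking the midpoint of the interval for $y$. The lifts $g^0,g^1$ of $x^0,x^1$ have the required properties. □

*Proof of Theorem 3* i) With the data of Lemma 5, put

$$
\alpha(z)=\operatorname{diag}\frac{(1+z)g^0+(1-z)g^1}{2},\qquad\beta(z)=1-z^2,\qquad
G_\nu=(I-H_\nu\alpha)^{-1}\beta H_\nu.
$$

In the variable $s$,

$$
G_\nu=\frac{4s}{1+s}\Big((I-H_\nu\operatorname{diag}g^0)+s\,(I-H_\nu\operatorname{diag}g^1)\Big)^{-1}H_\nu.
$$

These plants are strictly proper because $g^1\in\Sigma$. They have minimal realizations with at most $2N$ states, computable in polynomial time.

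The matrix $[\,I-H_\nu\alpha\ \ \ \beta H_\nu\,]$ has full row rank for every $z$. For $\beta\ne0$ this follows by column operations, and for $z=\pm1$ its first block is invertible. The factorization is thus coprime. By (3), $\chi_\nu$ equals

$$
\det\big(U-H_\nu(\alpha U+\beta V)\big) \tag{10}
$$

up to a factor without zeros or poles in $\mathbb D$. There are no unstable fixed poles: take $U=I$, with $V=0$ at $z=\pm1$ and $V=-\alpha/\beta$ elsewhere. By Theorem 1, a common diagonal stabilizer exists if and only if there is a schedule on $[-1,1]$.

ii) Suppose a path $g(z)$ in $\Sigma$ joins $g(1)=g^0$ to $g(-1)=g^1$. Since $\Sigma$ is open, we may assume $\operatorname{diag}g(z)=\alpha(z)$ near $\pm1$. Then $U=I$ and $V=(\operatorname{diag}g-\alpha)/\beta$ define a schedule.

iii) Conversely, let $(U,V)$ be a schedule. By (10), $U(\pm1)$ is invertible. Let $z$ decrease from $1$. As long as $U$ is invertible, $\operatorname{diag}g=\alpha+\beta VU^{-1}$ defines a path in $\Sigma$ starting at $g^0$. By Lemma 5 this path is bounded.

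If some $U_i$ first vanished at $z_0\in(-1,1)$, then $V_i(z_0)\ne0$ and $\beta(z_0)\ne0$, so $g_i$ would be unbounded. Hence the path continues to $z=-1$, where it reaches $g^1$. By Lemma 5 the reduction is complete. □

### 5.3 Banded specifications in one mode

With specifications, one mode is enough for hardness.

**Proposition 1** *Deciding (2) is PSPACE-complete for one mode, a static plant, scalar blocks, constant weights, and the bands $[0,1]$, $[2,3]$, $[0,3]$.*

*Proof* It is PSPACE-complete to decide whether two satisfying assignments of a 3-CNF formula are connected by single flips through satisfying assignments [24]. We may assume that each clause has three literal occurrences and contains no complementary pair.

Take one block $k_o$ for each occurrence $o$. For a clause $(o,o',o'')$, put

$$
y_o=d_o,\qquad y_{o'}=d_{o'}+u_o,\qquad y_{o''}=d_{o''}+u_{o'}.
$$

Let $e_o=u_o$, and add a channel $e_0=d_0$. Then $\chi=\prod_oU_o$. The closed-loop transfer is block diagonal, with entries including $1$, the $k_o$, and the products $k_ok_{o'}k_{o''}$. Constant weights therefore allow us to require, on $[0,3]$,

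$$
|k_ok_{o'}k_{o''}|<\tfrac18\ \text{ for each clause},\qquad
|k_o+k_{\bar o}-2|<\tfrac12\ \text{ for complementary occurrences }o,\bar o.
$$

On $[0,1]$ require $|k_o-c_o|<1/2$, where $c_o=0$ if the literal is true in the first assignment and $c_o=2$ otherwise. Impose the second assignment on $[2,3]$ in the same way.

A sequence of flips gives a feasible schedule: interpolate the values $c_o$ linearly along the sequence for $1\le\omega\le2$, and extend by constants. During each flip, every clause keeps a true literal, so its product is zero.

Conversely, take a feasible schedule. At each $\omega\in[0,3]$, the literals having an occurrence with $|k_o|<1/2$ form a consistent partial assignment which satisfies every clause. Its extensions form a connected set of solutions. The partial assignments at nearby frequencies extend it, so the component containing these solutions is locally constant in $\omega$. It contains the first assignment at $\omega=0$ and the second at $\omega=3$. Theorems 1 and 2 finish the proof. □

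## 6 Application to flight control

The architecture of [1] has a flight controller of size $1\times2$ and an autopilot of size $2\times2$. Four channels concern the automatic mode on $[0,0.1]$ rad/s, and two concern the manual mode on $[0.1,10]$ rad/s. The inverse templates have no poles on their bands and serve as weights. There are two modes and the bands leave a gap, so Theorems 1 and 2 apply once the orders of the blocks are freed and the bounds are taken strict.

Whether given levels can be met is then decidable in time polynomial in the size of the aircraft model and the specifications. If the manual-mode constraints are feasible and there is no unstable fixed pole, the infimum of the automatic-mode level equals the infimum over schedules, and it is algebraic when finite. It is a lower bound for every fixed parametrization of the two blocks under the same strict constraints.

By Lemma 1(b), the same holds at two flight points, provided the manual mode is obtained by disconnecting the autopilot from the same aircraft model. The proof of Theorem 1 also shows which part of the design has to be simultaneous. The schedule is chosen for all blocks together. Once it is known, the blocks can be realized one after the other, from the inner loop outwards, with arbitrarily small loss on the bands.

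## 7 Conclusion

For layered architectures with blocks of free order, and strict specifications on bands which leave a gap, decentralized design reduces exactly to a test for fixed poles and a path problem. This makes the decentralized stabilization of two arbitrary plants decidable, and we have shown that it is PSPACE-complete. Bounds on the order of the blocks, and specifications covering the whole frequency axis, are outside the scope of these results.

## References

1. Gabarrou M, Alazard D, Noll D (2012) Design of a flight control architecture using a non-convex bundle method. Math Control Signals Syst. doi:10.1007/s00498-012-0093-z
2. Apkarian P, Noll D (2007) Nonsmooth optimization for multiband frequency domain control design. Automatica 43:724–731
3. Wang SH, Davison EJ (1973) On the stabilization of decentralized control systems. IEEE Trans Autom Control 18:473–478
4. Youla DC, Bongiorno JJ, Lu CN (1974) Single-loop feedback-stabilization of linear multivariable dynamical plants. Automatica 10:159–173
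5. Vidyasagar M (1985) Control system synthesis: a factorization approach. MIT Press, Cambridge
6. Vidyasagar M, Viswanadham N (1982) Algebraic design techniques for reliable stabilization. IEEE Trans Autom Control 27:1085–1095
7. Blondel V, Gevers M, Mortini R, Rupp R (1994) Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice. SIAM J Control Optim 32:572–590
8. Blondel V, Gevers M (1993) Simultaneous stabilizability of three linear systems is rationally undecidable. Math Control Signals Syst 6:135–145
9. Ünyelioğlu KA, Özgüler AB, Özgüner Ü (1995) Decentralized blocking zeros and the decentralized strong stabilization problem. IEEE Trans Autom Control 40:1905–1918
10. Ünyelioğlu KA, Özgüler AB (1992) Reliable decentralized stabilization of feed-forward and feedback interconnected systems. IEEE Trans Autom Control 37:1119–1132
11. Blondel V, Tsitsiklis J (1997) NP-hardness of some linear control design problems. SIAM J Control Optim 35:2118–2127
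12. Barkai G, Shames I (2026) On the NP-hardness of unconstrained static output feedback stabilization. arXiv:2609.38728
13. Liu Z (2026) Computational complexity of static output feedback stabilization. arXiv:2610.00390
14. Forstnerič F (2017) Stein manifolds and holomorphic mappings, 2nd edn. Springer, Cham
15. Buzzard GT, Lu SSY (2000) Algebraic surfaces holomorphically dominable by $\mathbb C^2$. Invent Math 139:617–659
16. Canny J (1988) The complexity of robot motion planning. MIT Press, Cambridge
17. Rudin W (1987) Real and complex analysis, 3rd edn. McGraw-Hill, New York
18. Baratchart L, Leblond J, Partington JR (1996) Hardy approximation to $L^\infty$ functions on subsets of the circle. Constr Approx 12:423–435
19. Renegar J (1992) On the computational complexity and geometry of the first-order theory of the reals, I–III. J Symb Comput 13:255–352
20. Heintz J, Roy M-F, Solernó P (1994) Description of the connected components of a semialgebraic set in single exponential time. Discrete Comput Geom 11:121–140
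21. Basu S, Pollack R, Roy M-F (2006) Algorithms in real algebraic geometry, 2nd edn. Springer, Berlin
22. Borodin A (1977) On relating time and space to size and depth. SIAM J Comput 6:733–744
23. Ito T, Demaine ED, Harvey NJA, Papadimitriou CH, Sideri M, Uehara R, Uno Y (2011) On the complexity of reconfiguration problems. Theor Comput Sci 412:1054–1065
24. Gopalan P, Kolaitis PG, Maneva E, Papadimitriou CH (2009) The connectivity of Boolean satisfiability: computational and structural dichotomies. SIAM J Comput 38:2330–2355
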